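# The optimal total regret of response adaptive designs with a lower bound on the allocation probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response adaptive designs for $K\ge2$ treatments are considered in which every allocation probability is at least $\gamma$. Responses follow a one-parameter exponential family with parameters in a known compact interval. The average reward criterion is sharpened to the total regret, which is the expected shortfall from the optimal value accumulated over all subjects. An index policy based on sufficient statistics is proven to have total regret at most $\log(1/\gamma)-\frac32\log\log(1/\gamma)+O(1)$ times the Lai–Robbins constant as $\gamma\to0$, uniformly in the parameters. In the limit of small treatment differences, the least multiple attainable by any policy is given by a normal expectile formula, with an error that is a power of $\gamma$, and the index policy attains it to the same accuracy. For each fixed $\gamma$, this multiple is determined within a factor of 8. A variant of the policy has almost surely convergent allocation proportions even when treatments are tied, at an arbitrarily small cost on differences bounded away from zero.

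**MSC:** 62L05, 62P10

**Keywords:** Average reward criterion; Expectile; Markov policy; Randomization; Response adaptive design of clinical trials; Total regret

## 1. Introduction

A clinical trial must deliver a reliable comparison for future patients, and it also owes good care to its own participants (Pullman and Wang (2001)). Response adaptive designs (RADs) address the second duty by moving the randomization toward treatments that appear better (Thompson (1933); Zelen (1969); Hu and Zhang (2004)). A common protection for the first duty is to require every allocation probability to be at least a constant $\gamma>0$ (Cheng and Berry (2007); Wathen and Thall (2017); Williamson et al. (2017)).

Yi and Wang (2023) studied this class of designs for two treatments as a Markov decision process. Their Theorem 3.3 states that a policy obtained by value iteration maximizes the long run average reward. It also states that the realized average reward converges almost surely to the optimal value, and that the allocation proportion converges to $1-\gamma$, $\gamma$ or, under a tie, $1/2$. Two questions remain. First, the operator that defines their policy contains the true response distributions, whereas the implemented procedure uses estimates and tuning constants. Second, the average reward ignores any loss of order $o(n)$ among $n$ subjects, so it cannot separate a design that learns quickly from one that learns slowly.

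Constraints of this kind also appear in the bandit literature (Celis et al. (2019); Patil et al. (2021)). The closest work is Hadiji et al. (2024), who treated sub-Gaussian responses and general polytopes of allocation probabilities. They proved that the regret relative to the constrained optimum can be bounded in $n$. For the present constraint and fixed treatment differences, the main term of their bound is of order $1/\gamma$ up to logarithms, and their lower bounds concern cases of unbounded regret. Kundu et al. (2026) showed that exposure to the inferior treatment grows linearly under a fixed smooth randomization rule. To our knowledge, the optimal dependence of the regret on $\gamma$ has not been identified.

We identify it for one-parameter exponential families on a compact parameter interval. The three conclusions of Yi and Wang (2023) are first obtained for $K$ treatments and for a policy that does not involve the unknown parameters. We then show that the order $1/\gamma$ can be reduced to $\log(1/\gamma)$, and we find the next two terms. In the limit of small treatment differences, the least attainable ratio of total regret to the Lai–Robbins constant is

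$$
\log\frac1\gamma-\frac32\log\log\frac1\gamma+\frac{3-\log(16\pi)}2+o(1),\qquad \gamma\to0. \tag{1.1}
$$

The constant term is about $-0.459$. The expansion depends neither on the family nor on $K$.

Several ingredients are borrowed. Our index is the likelihood upper confidence bound of Lai (1987) and Cappé et al. (2013), and Hadiji et al. (2024) already used confidence bounds inside the constraint. Bayesian and change of measure lower bounds go back to Lai (1987) and Lai and Robbins (1985). Kalvit and Zeevi (2021) and Khamaru and Zhang (2024) showed that a growing confidence level balances tied treatments. Expansions resembling (1.1) are known for optimal stopping boundaries (Chernoff and Ray (1965); Chang and Lai (1987)), and the one-step index of Gutin and Farias (2016) is an expectile in the sense of Newey and Powell (1987). Our contributions are the calibration of a constant confidence level to $\gamma$ and a lower bound that matches it through the constant term.

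Section 2 describes the model and the criterion. Section 3 presents the policy and the optimality theorems. Section 4 gives numerical values and a comparison, and Section 5 concludes. The proofs are in the Appendices.

## 2. The decision model for RADs and the total regret

This section specifies the responses, the admissible policies and the criterion used to compare them.

The successive responses $Y_{j1},Y_{j2},\dots$ to treatment $j\in\{1,\dots,K\}$ have density
$$f(y,\theta_j)=\exp\{\theta_jy-\psi(\theta_j)\}$$
with respect to a nondegenerate measure. All responses are independent and are observed without delay. The vector $\theta=(\theta_1,\dots,\theta_K)$ is unknown and lies in $\Theta^K$, where $\Theta$ is a known compact interval of positive length. Fix $\alpha<\min\Theta$ and $\beta>\max\Theta$ in the interior of the natural parameter space. Then $0<v_0\le\psi''\le v_1<\infty$ on $[\alpha,\beta]$ for some $v_0,v_1$. On this interval the Kullback–Leibler divergence satisfies

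$$
I(a,b)=\psi(b)-\psi(a)-(b-a)\psi'(a),\qquad \frac{v_0}2(a-b)^2\le I(a,b)\le\frac{v_1}2(a-b)^2 .
$$

A response $y$ earns the reward $r(y)$. We assume that $\mu(a)=E_a\,r(Y)$ has a continuous positive derivative on $\Theta$, as it does for $r(y)=y$. Binary, exponential and known-variance normal responses are covered.

Subject $t$ receives treatment $\delta_t$, drawn from a probability vector $\pi_t=(\pi_{t1},\dots,\pi_{tK})$ that is a function of the earlier allocations and responses. For $0<\gamma<1/K$, let $\Pi$ be the class of policies with $\pi_{tj}\ge\gamma$ for all $t$ and $j$. Put

$$
p=1-(K-1)\gamma,\qquad q=1-K\gamma=p-\gamma .
$$

Let $N_j(n)$ be the number of the first $n$ subjects on treatment $j$, and let $r_t$ be the reward of subject $t$. Write
$$\theta^*=\max_j\theta_j,\qquad \mathcal B=\{j:\theta_j=\theta^*\},\qquad \Delta_j=\mu(\theta^*)-\mu(\theta_j).$$

The average reward $V(\pi)=\liminf_n n^{-1}E\sum_{t\le n}r_t$ has optimal value $V^*=\gamma\sum_j\mu(\theta_j)+q\mu(\theta^*)$ over $\Pi$. Indeed,

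$$
nV^*-E\sum_{t\le n}r_t=\sum_j\Delta_j\,E\sum_{t\le n}(\pi_{tj}-\gamma).
$$

This shortfall is nondecreasing in $n$. Its limit is the *total regret*

$$
R(\pi,\theta)=\sum_{j\notin\mathcal B}\Delta_j\,EX_j,\qquad X_j=\sum_{t=1}^\infty(\pi_{tj}-\gamma).
$$

Thus $EX_j$ is the expected number of subjects on treatment $j$ beyond the compulsory share. An upper bound on $R$ applies to every sample size, and $R<\infty$ implies $V(\pi)=V^*$.

We compare $R$ with the Lai–Robbins constant $H$, and we measure small differences by $g$:

$$
H(\theta)=\sum_{j\notin\mathcal B}\frac{\Delta_j}{I(\theta_j,\theta^*)},\qquad g(\theta)=\min_{j\notin\mathcal B}(\theta^*-\theta_j).
$$

If all treatments are tied, then $R=H=0$. That case is excluded from statements about $g$ or $R/H$.

Throughout, $C$ and $c$ are positive constants that may change between occurrences. They depend only on the family, $r$, $\Theta$, $\alpha$, $\beta$ and $K$, and never on $\gamma$, $\theta$ or the policy.

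## 3. The index policy and the allocation procedure

In this section we derive an identity that holds for every policy in $\Pi$, construct the index policy, and establish its optimality.

Call $\mathbb T_{jk}=\{t:N_j(t-1)=k\}$ the $k$th *stage* of treatment $j$. Let $\mathcal Y$ be the $\sigma$ algebra generated by all the $Y_{jk}$, and define

$$
X_{jk}=E\Big[\sum_{t\in\mathbb T_{jk}}(\pi_{tj}-\gamma)\,\Big|\,\mathcal Y\Big],\qquad 
\bar X_{jk}=E\Big[\sum_{t\in\mathbb T_{jk}}\sum_{l\ne j}(\pi_{tl}-\gamma)\,\Big|\,\mathcal Y\Big].
$$

**Lemma 3.1.** *For any $\pi\in\Pi$ and $k\ge0$, the variables $X_{jk}$ and $\bar X_{jk}$ are nonnegative functions of $Y_{j1},\dots,Y_{jk}$ and of the responses to the other treatments. These functions do not depend on $\theta$. Moreover,*

$$
E\Big[\sum_{t\in\mathbb T_{jk}}\pi_{tj}\,\Big|\,\mathcal Y\Big]=1,\qquad pX_{jk}+\gamma\bar X_{jk}=q .
$$

Each new observation on treatment $j$ therefore has a price. It costs an excess of $q/p$ on $j$ if that treatment is favored, and an excess of $q/\gamma$ on the others if it is held at the floor. This suggests an asymmetric loss. Let $Z$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$, and define

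$$
\kappa(\gamma)=\frac q2\min_{\zeta\in\mathbb R}\Big\{\frac{E(\zeta-Z)_+^2}{p}+\frac{E(Z-\zeta)_+^2}{\gamma}\Big\}. \tag{3.1}
$$

The minimizer $z>0$ is the $p/(p+\gamma)$ expectile of $Z$. We set $L=z^2/2$. Appendix A shows that

$$
\gamma z=qE(Z-z)_+,\qquad \kappa(\gamma)=\frac q{2p}\Big\{1+\frac{q\bar\Phi(z)}\gamma\Big\}, \tag{3.2}
$$

and that $\kappa(\gamma)$ has the expansion (1.1).

Let $S_{jk}=Y_{j1}+\dots+Y_{jk}$ and $\ell_{jk}(a)=aS_{jk}-k\psi(a)$. The index at level $\lambda>0$ is

$$
U_{jk}(\lambda)=\max\Big\{a\in[\alpha,\beta]:\ \ell_{jk}(a)\ge\max_{[\alpha,\beta]}\ell_{jk}-\lambda\Big\}.
$$

In particular, $U_{j0}(\lambda)=\beta$. The next lemma concerns a single treatment, so we omit $j$.

**Lemma 3.2.** *Let the true parameter be $a\in\Theta$. Let $b\in\Theta$, $d=|a-b|$ and $U_k=U_k(\lambda)$.*

1. *If $b>a$, then $P(U_k\ge b)\le e^{\lambda/2-cd^2k}$ and*
$$A(a,b):=\sum_{k\ge0}P(U_k\ge b)\le\frac{\lambda+C}{I(a,b)}.$$
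2. *If $b<a$, then $P(U_k<b)\le e^{-cd^2k}$ and*
$$B(a,b):=\sum_{k\ge1}P(U_k<b)\le\frac{Ce^{-\lambda}}{(1+\lambda)^{3/2}d^2}.$$
3. *There is a constant $c_0>0$ such that, for $b\le a$ and $x>0$,*
$$P\{U_k<b\text{ for some }k\in[x,2x)\}\le e^{-c_0(\lambda+d^2x)}.$$
4. *For fixed $\lambda$, as $d\to0$ and uniformly in $a,b\in\Theta$,*
$$I(a,b)A(a,b)\to\tfrac12E(\sqrt{2\lambda}-Z)_+^2,\qquad I(a,b)B(a,b)\to\tfrac12E(Z-\sqrt{2\lambda})_+^2 .$$

For $m\in\{1,2,\dots,\infty\}$, put $\lambda_t=L$ when $t\le m$ and $\lambda_t=L+\log t$ when $t>m$. Let $J_t$ be the smallest $j$ that maximizes $U_{j,N_j(t-1)}(\lambda_t)$. The policy $\pi^m\in\Pi$ is

$$
\pi^m_{tj}=\gamma+q\,1\{J_t=j\}.
$$

It is Markovian in the sufficient statistics, and $\pi^\infty$ is also stationary.

**Theorem 3.3.** *In the model of Section 2, the following hold for every $\gamma\in(0,1/K)$.*

1. *For all $m$ and $\theta\in\Theta^K$, $R(\pi^m,\theta)<\infty$. In particular, $V(\pi^m)=V^*$.*
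2. *For all $m$ and $\theta$, $n^{-1}\sum_{t\le n}r_t\to V^*$ almost surely under $\pi^m$.*
3. *If $m<\infty$ or $|\mathcal B|=1$, then almost surely under $\pi^m$,*
$$\frac{N_j(n)}n\to\gamma+\frac{q\,1\{j\in\mathcal B\}}{|\mathcal B|},\qquad j=1,\dots,K.$$
4. *For all $\theta$, $R(\pi^\infty,\theta)\le\{\kappa(\gamma)+Cq\}H(\theta)$. Furthermore,*
$$\limsup_{g(\theta)\to0}\frac{R(\pi^\infty,\theta)}{H(\theta)}\le\min\{4\kappa(\gamma),\ \kappa(\gamma)+C\gamma^c\}.$$
5. *For each $g_0>0$, $R(\pi^m,\theta)\to R(\pi^\infty,\theta)$ as $m\to\infty$, uniformly over $g(\theta)\ge g_0$.*

For $K=2$ and finite $m$, parts 1–3 give the three conclusions of Yi and Wang (2023) for a policy computed from the data alone. Part 4 quantifies the cost of learning. The next theorem bounds that cost from below.

**Theorem 3.4.** *In the model of Section 2, the following hold.*

1. *For every $\gamma\in(0,1/K)$, $\epsilon>0$ and $g_1>0$, there is $g_0>0$ with the following property. For each $\pi\in\Pi$, some $\theta\in\Theta^K$ with $g_0\le g(\theta)\le g_1$ satisfies*
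$$\frac{R(\pi,\theta)}{H(\theta)}\ge\max\Big\{\frac{\kappa(\gamma)}2,\ \kappa(\gamma)-C\gamma^c\Big\}-\epsilon .$$
2. *Let $\pi^{(\gamma)}$ be policies with floor $\gamma$ such that $R(\pi^{(\gamma)},\theta)=o(\gamma^{-s})$ as $\gamma\to0$, for all $\theta\in\Theta^K$ and $s>0$. Then, whenever $\theta^*<\max\Theta$,*
$$\liminf_{\gamma\to0}\frac{R(\pi^{(\gamma)},\theta)}{\log(1/\gamma)}\ge H(\theta).$$

Combining Theorems 3.3(4) and 3.4(1) gives the optimal value of the refined criterion.

**Corollary 3.5.** *Let $\mathcal C(\gamma)=\inf_{\pi\in\Pi}\limsup_{g(\theta)\to0}R(\pi,\theta)/H(\theta)$. Then $\kappa(\gamma)/2\le\mathcal C(\gamma)\le4\kappa(\gamma)$ for every $\gamma\in(0,1/K)$. As $\gamma\to0$,*

$$
\mathcal C(\gamma)=\kappa(\gamma)+O(\gamma^c),\qquad \inf_{\pi\in\Pi}\sup_\theta\frac{R(\pi,\theta)}{H(\theta)}=\kappa(\gamma)+O(1),
$$

*and $\pi^\infty$ attains both expansions. In particular, $\mathcal C(\gamma)$ has the expansion (1.1).*

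Theorem 3.4(2) shows that $\pi^\infty$ is also first order optimal, among the families of policies described there, at each fixed $\theta$ with $\theta^*<\max\Theta$. The lower bound in Theorem 3.4(1) is reached at differences bounded away from zero, where Theorem 3.3(5) applies. Hence, for small $g_1$ and large finite $m$, one policy $\pi^m$ has properties 1–3 at every $\theta$ and has worst ratio on $g_0\le g(\theta)\le g_1$ within $C\gamma^c+3\epsilon$ of the least possible.

The allocation procedure is as follows.

*Step 1.* Choose $\gamma$ and $m$. Solve (3.2) for $z$ and set $L=z^2/2$.

*Step 2.* When subject $t$ arrives, compute the indices at level $\lambda_t$ and find $J_t$.

*Step 3.* Assign $J_t$ with probability $p$ and each other treatment with probability $\gamma$. Update the count and the response total of the assigned treatment, and return to Step 2.

## 4. Numerical studies

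We evaluate (3.2) for two treatments, including the floors $0.35$ and $0.25$ used by Yi and Wang (2023). The entries of Table 1 come from the formula, and no simulation is involved.

**Table 1.** Expectile, index level and regret constant for $K=2$.

| $\gamma$ | $z$ | $L$ | $\kappa(\gamma)$ | $\log(1/\gamma)$ |
|---|---|---|---|---|
| 0.35 | 0.247 | 0.030 | 0.31 | 1.05 |
| 0.25 | 0.436 | 0.095 | 0.55 | 1.39 |
| 0.10 | 0.862 | 0.371 | 1.14 | 2.30 |
| 0.05 | 1.140 | 0.650 | 1.56 | 3.00 |
| 0.01 | 1.717 | 1.475 | 2.58 | 4.61 |

The calibrated level is well below $\log(1/\gamma)$. For normal responses with unit variance, the index at level $L$ is the sample mean plus $z$ standard errors, provided both values lie in $[\alpha,\beta]$.

This small bonus changes the order of the regret. Take normal responses with $\theta_1>\theta_2$. Consider the rule that favors an untried treatment if there is one, and otherwise favors the larger sample mean. The event
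$$\{Y_{11}<\theta_2-1<S_{2k}/k\ \text{ for all }k\ge1\}$$
has positive probability, which does not depend on $\gamma$. On this event, treatment 1 stays at the floor throughout its stage $k=1$, so $\bar X_{11}=q/\gamma$ by Lemma 3.1. The total regret of this rule is therefore at least of order $1/\gamma$, while that of $\pi^\infty$ is $O(\log(1/\gamma))$.

## 5. Conclusion

This paper refines average reward optimality for RADs with a floor on the allocation probabilities. For one-parameter exponential families on a compact interval, a stationary index policy attains the optimal small-difference regret constant up to $O(\gamma^c)$. The constant is given by a normal expectile, and a variant of the policy also balances tied treatments almost surely.

For a fixed floor such as $0.25$, we determine $\mathcal C(\gamma)$ only within a factor of 8, and its exact value remains open. The bound that is uniform over all differences is proven for $m=\infty$, whereas convergence under ties is proven for $m<\infty$. The lower bounds concern the total regret and hence long trials. Delayed responses and statistical power are not studied here.

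## Appendix A. Proofs of the lemmas and properties of $\kappa$

**Proof of Lemma 3.1.** Given $\mathcal Y$ and the earlier allocations, $\delta_t$ has law $\pi_t$. Since $\pi_{tj}\ge\gamma$, each stage is almost surely finite and contains exactly one allocation to $j$. Hence

$$
E\Big[\sum_{t\in\mathbb T_{jk}}\pi_{tj}\,\Big|\,\mathcal Y\Big]=E\Big[\sum_t1\{t\in\mathbb T_{jk},\,\delta_t=j\}\,\Big|\,\mathcal Y\Big]=1 .
$$

The second identity follows from $\sum_{l\ne j}(\pi_{tl}-\gamma)=p-\pi_{tj}$ and $p(\pi_{tj}-\gamma)+\gamma(p-\pi_{tj})=q\pi_{tj}$. Given $\mathcal Y$, the allocation probabilities up to the end of the stage involve neither $\theta$ nor $Y_{j,k+1},Y_{j,k+2},\dots$. This proves the remaining assertion. ∎

**Proof of Lemma 3.2.** *Part 1.* Let $W_k=\ell_k(a)-\ell_k(b)$. By concavity of $\ell_k$, the event $U_k\ge b$ implies $W_k\le\lambda$. The steps of this random walk have mean $I=I(a,b)$ and second moment $d^2\psi''(a)+I^2\le CI$. Also,

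$$
Ee^{-W_1/2}=\exp\Big\{\psi\Big(\frac{a+b}2\Big)-\frac{\psi(a)+\psi(b)}2\Big\}\le e^{-v_0d^2/8}.
$$

Markov's inequality gives the first bound, and it gives $\sum_{k\ge1}P(W_k<0)\le C/I$.

Let $\tau=\min\{k:W_k>\lambda\}$. The inequality of Lorden (1970), valid for any random walk with positive drift and square integrable steps, states that $E(W_\tau-\lambda)\le E(W_1)_+^2/EW_1$. Wald's identity then yields $E\tau\le(\lambda+C)/I$. A visit to $(-\infty,\lambda]$ after $\tau$ requires $W_{\tau+k}-W_\tau<0$. Therefore $A(a,b)\le E\tau+C/I$, which proves part 1.

*A boundary representation.* For any $b\in\Theta$, put $D_k=k\psi'(b)-S_k$. Then $\ell_k(b-u)-\ell_k(b)=uD_k-kI(b,b-u)$. By concavity, $U_k<b$ if and only if this difference exceeds $\lambda$ for some $u\in(0,b-\alpha]$. Thus, for $k\ge1$,

$$
\{U_k<b\}=\{D_k>\chi_k\},\qquad \chi_k=\min_{0<u\le b-\alpha}\frac{\lambda+kI(b,b-u)}u. \tag{A.1}
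$$

Let $\eta=\min\Theta-\alpha$. The quadratic bounds on $I$ and the trial value $u=\min\{\eta,\sqrt{\lambda/k}\}$ show that

$$
c\max\{\lambda,\sqrt{k\lambda}\}\le\chi_k\le C\max\{\lambda,\sqrt{k\lambda}\}. \tag{A.2}
$$

A minimizer $u_k$ satisfies $u_k\ge\lambda/\chi_k$, so $u_k\sqrt k\ge c\min(k,\lambda)^{1/2}$. It also satisfies $u_k\le2\chi_k/(kv_0)$, which is $O(k^{-1/2})$ for fixed $\lambda$. Expanding $I$ in (A.1) therefore gives

$$
\chi_k/\sqrt{k\psi''(b)}\to\sqrt{2\lambda}\quad\text{as }k\to\infty,\text{ uniformly in }b\in\Theta. \tag{A.3}
$$

*Part 2.* For $a=b+d$, the likelihood ratio of $a$ to $b$ is $\exp\{-dD_k-kI(b,a)\}$. By (A.1),

$$
P_a(U_k<b)\le e^{-d\chi_k-kI(b,a)}P_b(D_k>\chi_k). \tag{A.4}
$$

This proves the first bound and gives $B(a,b)\le C/d^2$, which suffices for $\lambda\le1$.

For $\lambda>1$ we tilt, as in Bahadur and Ranga Rao (1960). With $u=u_k$,

$$
P_b(D_k>\chi_k)=e^{-\lambda}E_{b-u}\big[e^{-u(D_k-\chi_k)};\,D_k>\chi_k\big].
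$$

The Berry–Esseen theorem holds uniformly on $[\alpha,\beta]$, and $u\le\beta-\alpha$. Hence $D_k$ falls in any given interval of length $1/u$ with $P_{b-u}$ probability at most $C/(u\sqrt k)$. Summing over consecutive intervals gives
$$P_b(D_k>\chi_k)\le Ce^{-\lambda}\min(k,\lambda)^{-1/2}.$$
By (A.2) and (A.4),

$$
B(a,b)\le Ce^{-\lambda}\Big\{\sqrt\lambda\,e^{-cd\lambda}+\lambda^{-1/2}\int_0^\infty e^{-cd\sqrt{\lambda x}}\,dx\Big\}\le Ce^{-\lambda}\lambda^{-3/2}d^{-2}.
$$

The last step uses $e^{-y}\le y^{-2}$ for $y>0$.

*Part 3.* On the event in question, (A.1) and (A.2) show that the martingale $k\psi'(a)-S_k$ exceeds
$$y=c\max\{\lambda,\sqrt{x\lambda}\}+v_0dx$$
at some $k\le2x$. For $0<u\le\eta$, Doob's inequality bounds the probability of this by $\exp(-uy+v_1xu^2)$. The choice $u=\min\{\eta,y/(2v_1x)\}$ gives the bound $\exp[-\min\{\eta y/2,\ y^2/(4v_1x)\}]$. Both $y$ and $y^2/x$ are at least $c(\lambda+d^2x)$, which proves part 3.

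*Part 4.* Write $\sigma^2=\psi''(b)$ and $k=\lceil x/(\sigma^2d^2)\rceil$ for fixed $x>0$. As $d\to0$, $D_k/(\sigma\sqrt k)$ converges in law to $Z+\sqrt x$ if $b>a$, and to $Z-\sqrt x$ if $b<a$. The convergence is uniform in $a$ and $b$ by the Berry–Esseen theorem. The exponential bounds in parts 1 and 2 justify dominated convergence in $x$. With (A.1) and (A.3), we obtain

$$
\sigma^2d^2A(a,b)\to\int_0^\infty P(Z+\sqrt x\le\sqrt{2\lambda})\,dx=E(\sqrt{2\lambda}-Z)_+^2 .
$$

In the same way, $\sigma^2d^2B(a,b)\to E(Z-\sqrt{2\lambda})_+^2$. Finally, $I(a,b)\sim\sigma^2d^2/2$. ∎

**Properties of $\kappa$.** The first order condition in (3.1) is $\gamma E(z-Z)_+=pE(Z-z)_+$, which is the first equation in (3.2). Since $E(z-Z)_+^2+E(Z-z)_+^2=1+z^2$,

$$
\kappa(\gamma)=\frac q{2p}\Big\{1+z^2+\frac q\gamma E(Z-z)_+^2\Big\}\ge\frac qpL. \tag{A.5}
$$

The identity $E(Z-z)_+^2=\bar\Phi(z)-zE(Z-z)_+$ gives the second equation in (3.2).

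As $\gamma\to0$, we have $z\to\infty$, $E(Z-z)_+\sim\phi(z)/z^2$ and $E(Z-z)_+^2\sim2\phi(z)/z^3$. Hence $\phi(z)/z^3\sim\gamma$, and (A.5) gives $\kappa(\gamma)=L+3/2+o(1)$. Taking logarithms in $\phi(z)/z^3\sim\gamma$ yields

$$
L=\log(1/\gamma)-\tfrac32\log\log(1/\gamma)-\tfrac12\log(16\pi)+o(1).
$$

Thus $\kappa(\gamma)$ has the expansion (1.1). Because $z$ is bounded when $\gamma$ is bounded away from zero, we also have, for all $\gamma\in(0,1/K)$,

$$
e^{-L}\le C\gamma(1+L)^{3/2},\qquad c\log(1/\gamma)\le1+L\le C\log(1/\gamma). \tag{A.6}
$$

## Appendix B. Proof of Theorem 3.3

Let $*$ denote a fixed treatment in $\mathcal B$. For $j\notin\mathcal B$, write $d=\theta^*-\theta_j$. Under $\pi^m$, we have $X_j=q\,\#\{t:J_t=j\}$.

*Parts 1, 2 and 5.* Suppose $d\ge g_0$, and let $b=(\theta_j+\theta^*)/2$. If $J_t=j$, then the current index of $j$ is at least $b$, or that of $*$ is below $b$. Each $N_l(t-1)$ stochastically dominates a binomial variable with parameters $t-1$ and $\gamma$. Chernoff's bound and Lemma 3.2(1)–(2) give

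$$
P(J_t=j)\le2e^{-\gamma(t-1)/8}+\big(1+\sqrt t\,e^{L/2}\big)\sum_{k\ge\gamma(t-1)/2}e^{-cg_0^2k}.
$$

The right side is summable in $t$ and does not depend on $m$ or $\theta$. This proves part 1. It also proves part 5, because $\pi^m$ and $\pi^\infty$ agree on the first $m$ subjects.

Let $F_l(n)=\#\{t\le n:J_t=l\}$. The strong law for bounded martingale differences gives

$$
N_l(n)=\gamma n+qF_l(n)+o(n)\quad\text{a.s.} \tag{B.1}
$$

For $j\notin\mathcal B$, $F_j(n)$ is almost surely bounded, so $N_j(n)/n\to\gamma$. All treatments in $\mathcal B$ have the same mean reward. The strong law applied to each response sequence now gives part 2.

*Part 3.* Only the case $m<\infty$ with ties remains. Let $j\in\mathcal B$ and $k=N_j(t-1)$. Almost surely, $k\ge\gamma t/2$ for large $t$. By the law of the iterated logarithm, the maximum likelihood estimate satisfies
$$\hat\theta_j-\theta^*=O\big(\sqrt{t^{-1}\log\log t}\big).$$
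For large $t$ the index $U>\hat\theta_j$ solves $kI(\hat\theta_j,U)=\lambda_t$. Since $\lambda_t/t\to0$ and $\lambda_t/\log\log t\to\infty$,

$$
U-\theta^*=(1+o(1))\sqrt{\frac{2\lambda_t}{\psi''(\theta^*)N_j(t-1)}}\quad\text{a.s.}
$$

Hence $J_t=j$ implies $N_j(t-1)\le(1+o(1))\min_{l\in\mathcal B}N_l(t-1)$. By (B.1), it then implies $F_j(t)\le t/|\mathcal B|+o(t)$. Considering the last $t\le n$ with $J_t=j$, we get $\limsup_n F_j(n)/n\le1/|\mathcal B|$. Since $\sum_{j\in\mathcal B}F_j(n)=n-O(1)$, each of these ratios converges to $1/|\mathcal B|$. Part 3 follows from (B.1).

*Part 4.* Take $m=\infty$, so that the level is always $L$. By Lemma 3.1, given $\mathcal Y$, a stage of treatment $l$ has expected length at most $1/\gamma$, and it contains on average at most $1/p$ subjects with $J_t=l$.

Fix $j\notin\mathcal B$, $\theta_j<b_0\le b_1<\theta^*$ and $k_0>0$. Let
$$\mathcal E=\{U_{*k}(L)<b_1\text{ for some }k\ge k_0\}.$$
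When $J_t=j$, the index of $j$ is at least that of $*$. Therefore one of the following occurs:

- the index of $j$ is at least $b_1$;
- the index of $*$ is below $b_0$;
- both indices lie in $[b_0,b_1)$ and $1\le N_*(t-1)<k_0$;
- both indices lie in $[b_0,b_1)$ and $\mathcal E$ occurs.

We count the first and last cases by stages of $j$, and the other two by stages of $*$. The event $\mathcal E$ is independent of the responses to $j$, so

$$
EX_j\le q\Big\{\frac{A(\theta_j,b_1)}p+\frac{B(\theta^*,b_0)}\gamma+\frac{k_0}\gamma+\frac{A(\theta_j,b_0)P(\mathcal E)}p\Big\}. \tag{B.2}
$$

The last two terms can be omitted when $b_0=b_1$. Write $I_j=I(\theta_j,\theta^*)$. Taking $b_0=b_1$ at the midpoint and applying Lemma 3.2(4) gives

$$
\limsup_{d\to0}I_jEX_j\le4\kappa(\gamma). \tag{B.3}
$$

Next take

$$
\varepsilon=\tfrac14e^{-c_0L/3},\qquad b_0=\theta_j+\varepsilon d,\qquad b_1=\theta^*-\varepsilon d,\qquad k_0=\gamma\varepsilon/d^2 .
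$$

Lemma 3.2(3) on the blocks $[2^ik_0,2^{i+1}k_0)$, together with (A.6), gives

$$
P(\mathcal E)\le e^{-c_0L}\sum_{i\ge0}e^{-c_0\gamma\varepsilon^32^i}\le C(1+L)e^{-c_0L}.
$$

Also $I_jA(\theta_j,b_0)\le C(1+L)/\varepsilon^2$, and $p>1/K$. After multiplication by $I_j$, the last two terms in braces in (B.2) therefore total at most
$$C(1+L)^2e^{-c_0L/3}\le C\gamma^c .$$

For the first term, $I_j-I(\theta_j,b_1)\le v_1\varepsilon d^2$, so
$$I_jA(\theta_j,b_1)\le(L+C)(1+C\varepsilon)\le L+C.$$
For the second, Lemma 3.2(2) and (A.6) give $I_jB(\theta^*,b_0)/\gamma\le C$. By (A.5),

$$
I_jEX_j\le\kappa(\gamma)+Cq. \tag{B.4}
$$

Applying Lemma 3.2(4) to the first two terms instead gives

$$
\limsup_{d\to0}I_jEX_j\le(1-\varepsilon)^{-2}\kappa(\gamma)+C\gamma^c\le\kappa(\gamma)+C\gamma^c. \tag{B.5}
$$

The limits in (B.3) and (B.5) are uniform in the other parameters.

Now $R=\sum_{j\notin\mathcal B}(\Delta_j/I_j)\,I_jEX_j$, so (B.4) proves the uniform bound. Treatments whose differences exceed a fixed number contribute a bounded amount to $R$, while $H(\theta)\ge c/g(\theta)\to\infty$ as $g(\theta)\to0$. Thus (B.3) and (B.5) prove the limiting bound. ∎

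## Appendix C. Proof of Theorem 3.4

*Part 1.* We average over a range of small differences and apply Lemma 3.1 to the stages of two treatments. The same excess allocation must not be charged to both treatments, since that would lose a factor of two. Step 2 separates the two charges.

*Step 1. Averaging.* Fix an interior point $a_0$ of $\Theta$ and put $\sigma^2=\psi''(a_0)$. For small $h>0$, let
$$\theta_j=a_0+hs_j/\sigma\quad(j=1,2),\qquad \theta_j=\min\Theta\quad(j\ge3).$$
Write $\mathcal W(s_1,s_2)=E\sum_{l\notin\mathcal B}X_l$. Fix $T\ge1$, $M>T^2$ and $M'>M$, and define

$$
\mathcal A_h=\int_0^{M'}\!\!\int_1^M\frac{h^2u^2}2\{\mathcal W(s,s-u)+\mathcal W(s-u,s)\}\frac{du}u\,ds .
$$

At these parameter values $g(\theta)=hu/\sigma$. The inferior of treatments 1 and 2 has the smallest positive $\Delta_j$, and its divergence from the best is $(1+o(1))h^2u^2/2$. Its term in $H$ tends to infinity as $h\to0$, and the other terms stay bounded. Consequently $R/H\ge(1-o(1))h^2u^2\mathcal W/2$, and

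$$
\sup_{h/\sigma\le g(\theta)\le hM/\sigma}\frac{R(\pi,\theta)}{H(\theta)}\ge(1-o(1))\frac{\mathcal A_h}{2M'\log M}, \tag{C.1}
$$

where the $o(1)$ term does not depend on $\pi$.

*Step 2. Splitting the excess.* Put $x_0=T^2/M^2$, $x_1=1/T^2$ and $\mathcal N=\{\lceil x/h^2\rceil:x_0\le x\le x_1\}$. Choose $w\in(0,1)$ and $\lambda\in(0,\infty]$, with the convention $U_{jk}(\infty)=\beta$. Let

$$
G_j=\{U_{jk}(\lambda)\ge\theta_j\text{ for all }k\in\mathcal N\}.
$$

Lemma 3.2(3) with $d=0$ gives $P(G_j^c)\le\xi:=C\log(2M)e^{-c_0\lambda}$ for small $h$. Our choices will have $\xi<1$.

When $j\in\{1,2\}$ is the best treatment and $j'=3-j$,

$$
\sum_{l\ne j}X_l\ge(1-w)1_{G_j}X_{j'}+\{w+(1-w)1_{G_j^c}\}\sum_{l\ne j}X_l. \tag{C.2}
$$

Substitution in $\mathcal A_h$ produces four nonnegative integrals. Let $\mathcal A_h^{(2)}$ be the sum of two of them: the first term of (C.2) for $j=1$ and the second term for $j=2$. The other two form $\mathcal A_h^{(1)}$, which is treated identically with the labels exchanged.

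In both integrals of $\mathcal A_h^{(2)}$, use the local parameter $s$ of treatment 1 as the variable, and retain only $0\le s\le M'-M$. Then $\theta_1=a:=a_0+hs/\sigma$. In the first integral $\theta_2=a-hu/\sigma$, and in the second $\theta_2=a+hu/\sigma$. Let $E_a$ refer to $\theta_1=\theta_2=a$, and define

$$
\Lambda_k(u)=e^{\ell_{2k}(a+hu/\sigma)-\ell_{2k}(a)},\qquad \Gamma_k^\pm=\int_1^Mu\Lambda_k(\pm u)\,du,
$$

$$
\omega_k=w+(1-w)1\{U_{2k}(\lambda)<a\}.
$$

If $\theta_2>a$ and $k\in\mathcal N$, then $U_{2k}(\lambda)<a$ implies $G_2^c$. We decompose both integrals by the stages of treatment 2 and change the law of its first $k$ responses. Lemma 3.1 gives

$$
\begin{aligned}
\mathcal A_h^{(2)}&\ge\frac{h^2}2\int_0^{M'-M}\sum_{k\in\mathcal N}E_a\big[(1-w)1_{G_1}X_{2k}\Gamma_k^-+\omega_k\bar X_{2k}\Gamma_k^+\big]\,ds\\
&\ge\frac{q(1-\xi)}2\int_0^{M'-M}h^2\sum_{k\in\mathcal N}E_a\min\Big\{\frac{(1-w)\Gamma_k^-}p,\frac{\omega_k\Gamma_k^+}\gamma\Big\}\,ds .
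\end{aligned} \tag{C.3}
$$

The second line uses $pX_{2k}+\gamma\bar X_{2k}=q$ and the independence of $G_1$ from the responses to treatment 2. It no longer involves the policy.

*Step 3. The normal limit.* Fix $s$ and $x\in[x_0,x_1]$, and let $k=\lceil x/h^2\rceil$. As $h\to0$, the statistic $Z_k=\{k\psi'(a)-S_{2k}\}/(\sigma\sqrt k)$ converges in law to $Z$. Uniformly in $|u|\le M$,

$$
\log\Lambda_k(u)=-u\sqrt x\,Z_k-u^2x/2+o_P(1).
$$

By (A.1) and (A.3), $\omega_k$ converges jointly with $Z_k$ to $\omega(Z)$, where $\omega(\zeta)=w+(1-w)1\{\zeta>\sqrt{2\lambda}\}$. Fatou's lemma and the substitution $v=u\sqrt x$ show that the lower limit of the last expectation in (C.3) is at least

$$
\frac1x\int_{\mathbb R}\min\Big\{\frac{(1-w)\Psi_x^-(\zeta)}p,\frac{\omega(\zeta)\Psi_x^+(\zeta)}\gamma\Big\}d\zeta,\qquad \Psi_x^\pm(\zeta)=\int_{\sqrt x}^{M\sqrt x}v\phi(\zeta\pm v)\,dv. \tag{C.4}
$$

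The corresponding integrals over $v\in(0,\infty)$ are $\Psi^-(\zeta)=E(\zeta-Z)_+$ and $\Psi^+(\zeta)=E(Z-\zeta)_+$. The increasing function $\Psi^-/p$ crosses the decreasing function $\Psi^+/\gamma$ at $z$. With $\Psi=\min\{\Psi^-/p,\Psi^+/\gamma\}$, it follows that

$$
\int_{\mathbb R}\Psi(\zeta)\,d\zeta=\frac{E(z-Z)_+^2}{2p}+\frac{E(Z-z)_+^2}{2\gamma}=\frac{\kappa(\gamma)}q .
$$

The range of integration in $\Psi_x^\pm$ contains $[1/T,T]$. Hence $0\le\Psi^\pm-\Psi_x^\pm\le C/T^2$ for $|\zeta|\le T/2$. In addition, $\int_{|\zeta|>T/2}\Psi\le C/(\gamma T)$. Suppose that

$$
w\Psi^+(\zeta)/\gamma\ge(1-w)\Psi(\zeta)\quad\text{for all }\zeta\le\sqrt{2\lambda}. \tag{C.5}
$$

Then the integral in (C.4) is at least $(1-w)\kappa(\gamma)/q-C/(\gamma T)$.

The sum $h^2\sum_{k\in\mathcal N}$ in (C.3) dominates the integral over $x\in[x_0,x_1]$, and $\int_{x_0}^{x_1}dx/x=2\log(M/T^2)$. Apply Fatou's lemma in $(s,x)$, add $\mathcal A_h^{(1)}$, and use (C.1). As $h\to0$, the infimum over $\pi\in\Pi$ of the left side of (C.1) has lower limit at least

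$$
(1-\xi)\Big(1-\frac M{M'}\Big)\Big(1-\frac{2\log T}{\log M}\Big)\Big\{(1-w)\kappa(\gamma)-\frac C{\gamma T}\Big\}. \tag{C.6}
$$

*Step 4. Choice of constants.* First take $w=1/2$ and $\lambda=\infty$. Then $\xi=0$ and (C.5) holds. By taking $T$, $M$ and $M'$ large in that order, we make (C.6) arbitrarily close to $\kappa(\gamma)/2$.

For small $\gamma$, take instead

$$
\lambda=\frac L4,\qquad w=\frac{\gamma\Psi^-(z/2)}{p\Psi^+(z/2)},\qquad T=\gamma^{-2},\qquad \log M=e^{c_0L/8}.
$$

Then $\sqrt{2\lambda}=z/2$, and $M>T^2$ by (A.6). Since $\Psi^-/\Psi^+$ is increasing, $w<1$ and (C.5) holds. The normal tail estimates in Appendix A give
$$w\le C\gamma z^3e^{z^2/8}\le Ce^{-3L/4}.$$
By (A.6), each of $w$, $\xi$, $\log T/\log M$ and $1/(\gamma T)$ is $O(\gamma^c)$, while $\kappa(\gamma)=O(\log(1/\gamma))$. For large $M'$, (C.6) is therefore at least $\kappa(\gamma)-C\gamma^c$. For $\gamma$ bounded away from zero, this bound is trivial after increasing $C$.

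Finally, use the choice that gives the larger bound. Take $h$ so small that $hM/\sigma\le g_1$ and the bound holds within $\epsilon/2$, and set $g_0=h/\sigma$. This proves part 1.

*Part 2.* Fix $j\notin\mathcal B$, $b\in(\theta^*,\max\Theta]$ and $\varepsilon\in(0,1)$. Obtain $\theta'$ from $\theta$ by replacing $\theta_j$ with $b$. Let

$$
k_\gamma=\Big\lfloor\frac{(1-\varepsilon)\log(1/\gamma)}{I(\theta_j,b)}\Big\rfloor,\qquad 
\mathcal E_k=\big\{\ell_{jk}(\theta_j)-\ell_{jk}(b)\le(1-\varepsilon/2)\log(1/\gamma)\big\}.
$$

The strong law gives $\min_{k\le k_\gamma}P_\theta(\mathcal E_k)\to1$ as $\gamma\to0$. By Lemma 3.1, $X_{jk}\ge q-\gamma\bar X_{jk}$. A change of measure on $\mathcal E_k$ yields

$$
E_\theta X_j\ge q\sum_{k\le k_\gamma}P_\theta(\mathcal E_k)-\gamma^{\varepsilon/2}\sum_kE_{\theta'}\bar X_{jk}
\ge(1-o(1))k_\gamma-\frac{\gamma^{\varepsilon/2}R(\pi^{(\gamma)},\theta')}{\mu(b)-\mu(\theta^*)} .
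$$

The last term tends to zero by assumption. Divide by $\log(1/\gamma)$, take the lower limit, and let $\varepsilon\downarrow0$ and $b\downarrow\theta^*$. Summing over $j$ with weights $\Delta_j$ completes the proof. ∎
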